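\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}
\newcommand{\gexe}{\stackrel{\cdot}{\ge}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\PFA}{P_{\rm FA}}
\newcommand{\PFR}{P_{\rm FR}}
\newcommand{\Rw}{R_{\rm w}}
\newcommand{\Ev}{E_{\rm FR}^{\rm v}}
\newcommand{\EG}{E_{\rm G}}
\allowdisplaybreaks

\begin{document}
\title{False--Accept/False--Reject Trade--offs in\\ Biometric Authentication beyond Random Binning}
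\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In biometric authentication by secret key generation, an enrollment signal is turned into a secret key and a public helper message. A user is admitted if the key is recovered from the helper message and a fresh signal. For finite--alphabet memoryless sources, Merhav found a false--reject (FR) exponent that variable--rate random binning achieves for a prescribed false--accept (FA) exponent.

For the same sources, we study the best trade--off over all encoders and decoders, under arbitrary positive limits on the storage rate and the privacy leakage rate. We derive single--letter achievability bounds, which contain Merhav's function as a special case, and a single--letter converse. If the decoder may try a sub--exponential list of keys, the bounds coincide for all values of the parameters.

For the ordinary single--key decoder, we find the optimal FR exponent in the limit of a small FA exponent. We do so for all storage and leakage limits when the enrollment alphabet is binary, and for all alphabets when these limits are absent. In the latter case, Merhav's function is shown to be optimal above a critical FA exponent, and strictly suboptimal at all sufficiently small FA exponents whenever the two signals are dependent. We also give explicit regions where the single--key trade--off is determined under a leakage limit. At intermediate FA exponents, the single--key problem remains open.
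\end{abstract}

\section*{I. Introduction}

We consider the authentication model of Ignatenko and Willems \cite{IW10}. At enrollment, a biometric signal $\bX=(X_1,\ldots,X_n)$ is encoded into a secret key $S$ and a public helper message $W$. At authentication, the user supplies a noisy version $\bY$ of $\bX$, and the system tries to reproduce $S$ from $(\bY,W)$. A false reject (FR) occurs if it fails. A false accept (FA) occurs if an imposter, who sees only $W$, guesses $S$. The size of $W$ determines the storage cost, and $I(\bX;W)$ is the privacy leakage.

When the FR probability is only required to vanish, the largest FA exponent is known \cite{WI12}, also under storage and leakage constraints \cite{KC15}. It agrees with the corresponding secret key capacity \cite{CN00}, \cite{IW10}. Achievable reliability exponents for key agreement appear in \cite{CTD}. In \cite{M19a}, Merhav derived random coding, expurgated and sphere--packing FR exponents in the fixed--rate setting. In \cite{M18}, he asked how the FR exponent trades off against a prescribed FA exponent $E_0$. He optimized the rate functions of variable--rate random binning and obtained an achievable trade--off function, $\Ev[E_0]$, whose Gallager--style form is the main theorem of that paper.

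Three questions are left by this result. Can any system outside the ensemble do better? If so, what is the optimum? And what can be achieved when the leakage rate must be below $H(X)-E_0$, which is the level required by the codes of \cite{M18}? The known reductions of Slepian--Wolf coding to channel coding \cite{CHJL}, \cite{WM15} do not settle these questions, because the decoder need not recover $\bX$. Indeed, when the leakage is small, a single pair $(s,w)$ stands for exponentially many source vectors.

Our results are the following.
\begin{enumerate}
\item For arbitrary positive storage and leakage limits, Theorem \ref{thm1} gives random coding and expurgated bounds, and a converse that holds for all systems. The random coding bound reduces to $\Ev$ when the limits are removed. For decoders with sub--exponential lists, the theorem determines the whole trade--off.
\item For the ordinary decoder, Theorem \ref{thm2} gives the exact optimum as $E_0\downarrow0$. It holds for all storage and leakage limits if $X$ is binary, and for all alphabets if the limits are at least $H(X)$.
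\item Without the limits, $\Ev$ is optimal above a critical value of $E_0$ (Corollary \ref{cor1}). For every source with dependent $X$ and $Y$, it is strictly suboptimal near $E_0=0$, and the ratio can be arbitrarily large (Corollary \ref{cor2} and the example after it).
\item Under a leakage limit, the trade--off of the ordinary decoder is determined in explicit regions of positive $E_0$ (Corollaries \ref{cor3} and \ref{cor4}).
\end{enumerate}

A few words about the techniques and their origins. Our codes use quantization and binning, whose exponents were studied in related problems in \cite{KW} and \cite{WK}. We analyze them by Gallager's methods \cite{Gallager}. Without quantization, our expurgated function includes the dual form \cite{SPMMG} of the Csisz\'ar--K\"orner--Marton exponent. In the converse bounds of \cite{KW} and \cite{WJ}, the auxiliary variable obeys a Markov condition. Here the test channel may depend on the auxiliary variable, and this is what makes the bounds meet. We build this variable from quantized conditional distributions given the past. That idea underlies the inherently typical subset lemma of \cite{AYZ}, which was applied to source coding with a helper in \cite{KL}. The converse in Theorem \ref{thm2} extends the zero--rate theorem of Shannon, Gallager and Berlekamp \cite{SGB} from codewords to exponentially large sets. It uses their ordering and halving argument, and a sequential coupling in the spirit of Marton \cite{Marton}. The additional point is that for binary $X$, one coupling of all the sets is compatible with the optimal test channels of every pair.

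Section II fixes the notation, and Section III defines the problem. Section IV treats a single type class. Section V contains the two theorems, and Section VI applies them to privacy leakage.

\section*{II. Notation Conventions}

Capital letters denote random variables, and bold letters denote vectors of length $n$. All alphabets are finite, logarithms are natural, and $[a]_+=\max\{a,0\}$. Information measures are subscripted by the underlying distribution when needed. We write $a_n\lexe b_n$ if $a_n\le e^{o(n)}b_n$, and $a_n\doteq b_n$ if this holds in both directions. The type class of $Q$ is $\calT(Q)$, and the standard estimates of the method of types \cite[Chap.\ 2]{CK} are used freely.

The source is $P_{XY}$, and $P(y|x)$ stands for $P_{Y|X}(y|x)$. We assume that $P_X(x)>0$ for all $x$ and that $X$ and $Y$ are dependent. We abbreviate
\[
D(Q_X)\dfn D(Q_X\|P_X),\qquad D_Q\dfn\sum_{u,x,y}Q(u,x,y)\ln\frac{Q(y|u,x)}{P(y|x)}.
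\]
Test channels $Q_{Y|UX}$ are always taken to vanish wherever $P(y|x)=0$. They form a compact convex set, on which $D_Q$ and $I_Q(U;Y)$ are continuous and convex. The minimum over an empty set is $\infty$.

By the {\it minimax theorem} we mean the following case of \cite{Sion}: $\min_a\sup_b g(a,b)=\sup_b\min_a g(a,b)$ if $g$ is continuous, convex in $a$ over a compact convex set, and concave in $b$ over a convex set.

\section*{III. Problem Setting, Preliminaries and Objectives}

\subsection*{A. Problem Setting}

Let $(\bX,\bY)$ consist of $n$ independent copies of $(X,Y)\sim P_{XY}$. An {\it encoder} is any mapping, possibly randomized, from $\bX$ to a pair $(S,W)$, where $W$ takes values in $\mathcal{W}_n$. A {\it decoder} with list size $L$ maps $(\by,w)$ to a set $\calL(\by,w)$ of at most $L$ keys. The ordinary decoder, which is the one in \cite{M18}, has $L=1$. We define
\begin{equation}
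\PFR=\Pr\{S\notin\calL(\bY,W)\},\qquad \PFA=\sum_w\max_s\Pr\{S=s,W=w\}.
\end{equation}
An imposter with $L$ guesses succeeds with probability between $\PFA$ and $L\PFA$, so a sub--exponential list does not affect the FA exponent. Randomizing the decoder cannot reduce the smallest $\PFR$.

For $E_0\ge0$ and $\Rw,H_0\in(0,\infty]$, the {\it optimal FR--FA trade--off function}, $E_L^*[E_0,\Rw,H_0]$, is the supremum of $\liminf_n-\frac1n\ln\PFR$ over all sequences of systems with list size $L$ that satisfy
\begin{equation}
\label{constraints}
\liminf_{n\to\infty}\frac{-\ln\PFA}{n}>E_0,\qquad
\limsup_{n\to\infty}\frac{\ln|\mathcal{W}_n|}{n}\le\Rw,\qquad
\limsup_{n\to\infty}\frac{I(\bX;W)}{n}\le H_0.
\end{equation}
The value $L=\infty$ means that any list size $L_n=e^{o(n)}$ is allowed. We put $\Gamma_0\dfn\min\{\Rw,H_0\}$.

The first inequality in (\ref{constraints}) is strict, so $E_L^*$ is non--increasing and right--continuous in $E_0$. In particular, its value at $E_0=0$ is its limit as $E_0\downarrow0$. A weak inequality would give the same function at every point of continuity $E_0>0$.

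\subsection*{B. Preliminaries}

The trade--off function achieved in \cite{M18}, for $L=1$ and $\Rw=H_0=\infty$, can be written as
\begin{equation}
\label{Ev}
\Ev[E_0]=\min_{\{Q_{XY}:~D(Q_X)\le E_0\}}\left\{D(Q_{XY}\|P_{XY})+[I_Q(X;Y)+D(Q_X)-E_0]_+\right\}.
\end{equation}
Theorem 1 of \cite{M18} expresses it as a maximum over two scalars and a distribution on $\calX$. We will need Gallager's function,
\begin{align}
\EG(\rho)&\dfn-\ln\sum_y\Big[\sum_xP_X(x)P(y|x)^{1/(1+\rho)}\Big]^{1+\rho}\nonumber\\
&=\min_{Q_{XY}}\{D(Q_{XY}\|P_{XY})+\rho D(Q_{XY}\|P_X\times Q_Y)\},\label{EG}
\end{align}
where the second line follows by minimizing first over $Q_{X|Y}$ and then over $Q_Y$. We will also need the Bhattacharyya distance, $d(x,x')\dfn-\ln\sum_y\sqrt{P(y|x)P(y|x')}$.

\subsection*{C. Objectives}

We wish to bound $E_L^*$ from both sides by single--letter expressions, to identify cases where it can be found exactly, and to compare it with (\ref{Ev}).

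\section*{IV. Codes and Converse Bounds for a Single Type Class}

\subsection*{A. Exponent Functions}

For $\rho\ge0$ and a positive function $q(u,y)$, let
\begin{equation}
G(\rho,Q_{UX},q)=-\sum_{u,x}Q(u,x)\ln\sum_yP(y|x)\left[\frac{\sum_{u'}Q(u')q(u',y)}{q(u,y)}\right]^\rho.
\end{equation}
For $\rho\ge1$ and a real function $f$ with $f(t,u,u',y)=-f(t,u',u,y)$, let
\begin{align}
b(t,u,u',x)&=\sum_yP(y|x)e^{f(t,u,u',y)},\\
G_{\rm x}(\rho,Q_{TUX},f)&=-\rho\sum_{t,u,x}Q(t,u,x)\ln\sum_{u'}Q(u'|t)\,b(t,u,u',x)^{1/\rho}.
\end{align}
Both $G$ and $G_{\rm x}$ are continuous in $Q$. For a key rate $R\ge0$ and a helper rate $\Gamma>0$, define
\begin{align}
F_L(Q_X,R,\Gamma)&=\sup\{G(\rho,Q_{UX},q)-\rho R:~0\le\rho\le L,~I_Q(U;X)\le R+\Gamma\},\\
F_{\rm x}(Q_X,R,\Gamma)&=\sup\{G_{\rm x}(\rho,Q_{TUX},f)-\rho R:~\rho\ge1,~I_Q(T,U;X)\le R+\Gamma\}.
\end{align}
The suprema are over finite $\rho$, over $q$ or $f$, and over joint distributions on finite alphabets whose $X$--marginal is $Q_X$.

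\begin{lemma}
\label{lemma1}
(a) $\sup_qG(\rho,Q_{UX},q)=\min_{Q_{Y|UX}}\{D_Q+\rho I_Q(U;Y)\}$.

(b) $F_L(Q_X,R,\Gamma)=\sup\{e_L(Q_{UX},R):~I_Q(U;X)\le R+\Gamma\}$, where
\begin{align*}
e_L(Q_{UX},R)&=\min_{Q_{Y|UX}}\{D_Q+L[I_Q(U;Y)-R]_+\},\qquad L<\infty,\\
e_\infty(Q_{UX},R)&=\min\{D_Q:~I_Q(U;Y)\le R\}.
\end{align*}

(c) $G\le\rho I_Q(U;X)$ and $G_{\rm x}\le\rho I_Q(U;X|T)$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lemma1}.}
We may normalize $q$ so that $\sum_uQ(u)q(u,y)=1$ for all $y$. Over this convex set, $\sup_q\bE_Q\ln q(U,Y)=I_Q(U;Y)$, by the non--negativity of divergence. Also, $\min_{Q_{Y|UX}}\{D_Q+\rho\bE_Q\ln q(U,Y)\}=G(\rho,Q_{UX},q)$. The minimax theorem gives (a), and a second application, now in $\rho$, gives (b).

The first part of (c) follows from (a), upon taking $Q(y|u,x)=P(y|x)$. For the second, let $U'$ be a conditionally independent copy of $U$ given $(T,X)$. By Jensen's inequality,
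\[
G_{\rm x}\le\rho I_Q(U;X|T)-\bE\ln b(T,U,U',X).
\]
The expectation is non--negative, since $U$ and $U'$ are exchangeable given $(T,X)$, and $b(t,u,u',x)b(t,u',u,x)\ge1$ by the Cauchy--Schwarz inequality. $\Box$

\subsection*{B. Codes}

A {\it design} is a choice of auxiliary alphabets together with either a pair $(\rho,q)$, in which case $T$ is constant, or a pair $(\rho,f)$. Its {\it value}, $v(Q)$, is $G$ in the first case and $G_{\rm x}$ in the second. A design of the first kind will use a finite list size $L\ge\rho$. A design of the second kind will use $L=1$.

\begin{lemma}
\label{lemma2}
Fix a design. For every joint type $Q=Q_{TUX}$ and every $R\ge0$, there are an encoder on $\calT(Q_X)$ and a decoder such that, uniformly in $Q$ and $R$:

(i) the number of helper messages is $\lexe e^{n[I_Q(T,U;X)-R]_+}$;

(ii) $\sum_w\max_s\Pr\{S=s,W=w,\bX\in\calT(Q_X)\}\lexe e^{-n[D(Q_X)+R]}$;

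(iii) for every $\bx\in\calT(Q_X)$, the FR probability given $\bX=\bx$ is $\lexe e^{-n[v(Q)-\rho R]}$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lemma2}.}
Let $M=\lceil e^{nR}\rceil$. If $I_Q(U;X|T)<R$, use one helper message and an independent key that is uniform over $M$ values. Then (i) and (ii) hold, and (iii) is trivial by Lemma \ref{lemma1}(c). Assume therefore that $I_Q(U;X|T)\ge R$.

A random {\it bin} consists of a vector $\bt$, drawn i.i.d.\ from $Q_T$, and of $M$ words $\bu_1,\ldots,\bu_M$, drawn independently from $\prod_iQ(u_i|t_i)$. Fix $\bx\in\calT(Q_X)$ and an index $s$, and condition on $(\bt,\bu_s)$ with $(\bt,\bu_s,\bx)\in\calT(Q)$. We claim that with probability at least $1/2$ over the other words,
\begin{equation}
\label{goodindex}
\Pr\{s\mbox{ is not in the list}\mid\bX=\bx\}\le2(2M)^\rho e^{-nv(Q)}.
\end{equation}

For a design of the first kind, the decoder lists the $L$ indices with the largest metric $\prod_iq(u_{s,i},y_i)$. Given $\by$, Markov's inequality shows that a competitor reaches the metric of $s$ with probability at most
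\[
z=\prod_{i=1}^n\frac{\sum_{u'}Q(u')q(u',y_i)}{q(u_{s,i},y_i)}.
\]
Hence $L$ competitors do so with probability at most $\min\{1,(Mz)^L\}\le(Mz)^\rho$. Averaging over $\by$, the left side of (\ref{goodindex}) has mean at most $M^\rho e^{-nG}$, and the claim follows.

For a design of the second kind, the decoder outputs $s$ if $\sum_if(t_i,u_{s,i},u_{s',i},y_i)<0$ for all $s'\ne s$. By antisymmetry, at most one index qualifies. By the union and Chernoff bounds, and since $\rho\ge1$, the left side of (\ref{goodindex}) is at most
\[
\Big[\sum_{s'\ne s}\prod_ib(t_i,u_{s,i},u_{s',i},x_i)^{1/\rho}\Big]^\rho.
\]
The bracketed sum has mean at most $Me^{-nG_{\rm x}/\rho}$, and the claim follows again.

Say that $s$ {\it serves} $\bx$ if $(\bt,\bu_s,\bx)\in\calT(Q)$ and (\ref{goodindex}) holds. The event $(\bt,\bx)\in\calT(Q_{TX})$ has probability $\doteq e^{-nI_Q(T;X)}$. Given such a $\bt$, each word has the required joint type with a probability $p\doteq e^{-nI_Q(U;X|T)}$, and $p\le e^{-nI_Q(U;X|T)}$, so that $Mp\le2$. The number $N$ of serving indices then has $\bE N\ge Mp/2$ and $\bE N^2\le Mp+(Mp)^2\le3Mp$. Thus $\Pr\{N>0\}\ge(\bE N)^2/\bE N^2\ge Mp/12$.

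Altogether, a bin serves $\bx$ with probability $\gexe e^{-n[I_Q(T,U;X)-R]}$. By a union bound over at most $|\calX|^n$ vectors, there is a collection of $\doteq e^{n[I_Q(T,U;X)-R]}$ bins that serves all of $\calT(Q_X)$. The encoder maps $\bx$ to a bin $w$ and an index $s$ that serve it. This gives (i) and (iii). The vectors mapped to a given $(s,w)$ lie in one conditional type class, whose probability is at most $e^{-n[D(Q_X)+I_Q(T,U;X)]}$. Multiplying by the number of bins gives (ii). $\Box$

\subsection*{C. A Converse Bound}

\begin{lemma}
\label{lemma3}
Let $R\ge0$, $0<\Gamma<\infty$, and let $Q_n\to Q_X$ be types. Suppose that $\bX$ is uniform over $\calT(Q_n)$ and that $\bY$ is the output of the memoryless channel $P_{Y|X}$. If a sequence of systems with $L_n=e^{o(n)}$ has $\liminf_n-\frac1n\ln\PFA>R$ and $I(\bX;W)\le n\Gamma+o(n)$, then
\[
\limsup_{n\to\infty}-\frac1n\ln\PFR\le F_\infty(Q_X,R,\Gamma).
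\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{lemma3}.}
{\it Step 1: merging keys.} Let $R_1=R+\delta$, where $\delta>0$ is so small that $\PFA\le e^{-nR_1}$ for large $n$. For each $w$, place the keys one at a time in the currently least probable of $M=\lceil e^{nR_1}\rceil$ groups. Every group ends with probability at most $P(w)/M+\max_sP(s,w)$. Replace each key by its group, both at the encoder and in the lists. This does not increase $\PFR$. With $C=(S,W)$, the new system satisfies
\begin{equation}
\label{merged}
\PFA\le2e^{-nR_1},\qquad I(\bX;C)\le n(R_1+\Gamma)+o(n).
\end{equation}

{\it Step 2: the auxiliary variable.} Fix $\epsilon>0$. Let $\calU$ be a finite set of distributions on $\calX$ such that every distribution $\mu$ has a {\it label} $u\in\calU$ with $\mu(x)\le e^\epsilon u(x)$ for all $x$. For example, take $u(x)$ proportional to $\lceil k\mu(x)\rceil$ with $k$ large. Let $u_i(c,x^{i-1})$ be the label of the distribution of $X_i$ given $C=c$ and $X^{i-1}=x^{i-1}$, chosen arbitrarily if this event is null. Let $\bu(c,\bx)$ be the vector of labels. If $(\bu(c,\bx),\bx)$ has joint type $\tau$, then
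\begin{equation}
\label{pointbound}
P(\bx|c)\le e^{n\epsilon}\prod_iu_i(x_i)\le e^{n\epsilon-nH_\tau(X|U)}.
\end{equation}
Moreover, for every $c$, $\by$ and joint type $Q_{UXY}$,
\begin{equation}
\label{count}
|\{\bx:~(\bu(c,\bx),\bx,\by)\in\calT(Q_{UXY})\}|\le e^{nH_Q(X|U,Y)}.
\end{equation}
Indeed, $u_i$ depends on $\bx$ only through $x^{i-1}$, so $\prod_iQ(x_i|u_i,y_i)$ is a probability distribution on $\calX^n$. It equals $e^{-nH_Q(X|U,Y)}$ on the set in (\ref{count}). The same argument applies with $\by$ omitted.

Let $\hat\tau$ be the joint type of $(\bu(C,\bX),\bX)$. By (\ref{count}) with $\by$ omitted,
\[
H(\bX|C)\le H(\hat\tau)+H(\bX|C,\hat\tau)\le n\bE H_{\hat\tau}(X|U)+o(n).
\]
The $X$--marginal of $\hat\tau$ is $Q_n$, so (\ref{merged}) gives $\bE I_{\hat\tau}(U;X)\le R_1+\Gamma+o(1)$. By Markov's inequality, and since there are polynomially many types, there are types $\tau_n$ with
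\[
I_{\tau_n}(U;X)\le R_1+\Gamma+\epsilon,\qquad\Pr\{\hat\tau=\tau_n\}\doteq1.
\]
Pass to a subsequence that attains the limit superior in the lemma and along which $\tau_n$ converges, say to $\tau$.

{\it Step 3: packing.} Let $Q=\tau\times Q_{Y|UX}$ satisfy $I_Q(U;Y)\le R_1-2\epsilon$. Choose joint types $Q^{(n)}\to Q$ that have marginal $\tau_n$ and vanish wherever $P(y|x)=0$. Consider all triples $(c,\bx,\by)$ with $(\bu(c,\bx),\bx,\by)\in\calT(Q^{(n)})$, and give each one the weight $P(c,\bx)$. Their total weight is $\doteq e^{nH_Q(Y|U,X)}$.

To bound the weight of the triples with $s\in\calL(\by,w)$, we sum over $\bx$ using (\ref{pointbound}) and (\ref{count}), then over $s\in\calL(\by,w)$ and $w$, and finally over $\by\in\calT(Q_Y^{(n)})$. The result is
\[
\lexe e^{n[H_Q(X|U,Y)-H_Q(X|U)+\epsilon]}\cdot L_n\PFA\cdot e^{nH_Q(Y)}
\lexe e^{n[H_Q(Y|U,X)+I_Q(U;Y)-R_1+\epsilon]}.
\]
This is an exponentially small fraction of the total. All the other triples are false rejects, and each has $P(\by|\bx)\doteq e^{-n[H_Q(Y|U,X)+D_Q]}$. Hence $\PFR\gexe e^{-nD_Q}$, and the limit superior is at most $e_\infty(\tau,R_1-2\epsilon)$.

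{\it Step 4: removing the slack.} Put $\lambda=(R+\Gamma)/(R_1+\Gamma+\epsilon)$. For $(U,X)\sim\tau$, let $U'=U$ with probability $\lambda$, and let $U'$ be an erasure otherwise, independently of $(U,X)$. Then $I(U';X)\le R+\Gamma$.

Any test channel with $I(U';Y)\le R$ restricts, on the unerased symbols, to a test channel with $I(U;Y)\le R/\lambda$, whose divergence is at most $1/\lambda$ times the original one. By Lemma \ref{lemma1}(b), therefore, $e_\infty(\tau,R/\lambda)\le F_\infty(Q_X,R,\Gamma)/\lambda$. Since $\Gamma>0$, for small $\epsilon$ we have
\[
\frac R\lambda=R+\frac{R(\delta+\epsilon)}{R+\Gamma}\le R_1-2\epsilon.
\]
The limit superior is thus at most $F_\infty(Q_X,R,\Gamma)/\lambda$. Let $\epsilon\to0$ and then $\delta\to0$. $\Box$

\section*{V. FR--FA Trade--off Functions}

\subsection*{A. Arbitrary FA Exponents}

Let $\Gamma(Q_X)=\Gamma_0$ if $Q_X=P_X$, and $\Gamma(Q_X)=\Rw$ otherwise. Define
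\begin{equation}
\label{Phi}
\Phi_L[E_0,\Rw,H_0]=\inf_{\{Q_X:~D(Q_X)\le E_0\}}\left\{D(Q_X)+F_L\big(Q_X,E_0-D(Q_X),\Gamma(Q_X)\big)\right\},
\end{equation}
and define $\Phi_L^{\rm x}$ in the same way, with $\max\{F_L,F_{\rm x}\}$ in place of $F_L$.

\begin{theorem}
\label{thm1}
For all $E_0\ge0$, $\Rw,H_0\in(0,\infty]$ and $L\in\{1,2,\ldots,\infty\}$,
\[
\Phi_L\le\Phi_L^{\rm x}\le E_L^*\le\Phi_\infty.
\]
In particular, $E_\infty^*[E_0,\Rw,H_0]=\Phi_\infty[E_0,\Rw,H_0]$.
\end{theorem}

We discuss the theorem first, and then prove it.\\

\noindent{\bf The form of the bounds.}
The functions $\Phi_L$ and $\Phi_\infty$ differ only in the range of $\rho$, like the random coding and sphere--packing exponents of a channel. The storage limit acts on every type. The leakage limit is a constraint on an average, and so it acts only at $P_X$.

In $F_L$, it suffices to take $|\calU|\le|\calX|+|\calY|+1$. To see this, fix $Q_{X|U}$ and a normalized $q$. Preserving $Q_X$, $H_Q(X|U)$ and the normalization imposes $|\calX|+1+|\calY|$ linear equations on $Q_U$. Subject to them, $G$ is linear in $Q_U$, and so it is maximized at a vertex.\\

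\noindent{\bf When variable--rate binning is optimal.}
Above a critical FA exponent, no system improves on (\ref{Ev}), and the formula of \cite[Theorem 1]{M18} reduces to a maximization over one scalar.

\begin{corollary}
\label{cor1}
For all $E_0\ge0$, $\Phi_1[E_0,\infty,\infty]=\Ev[E_0]$. If $E_0\ge\EG'(1)$, then
\[
E_1^*[E_0,\infty,\infty]=\Ev[E_0]=\max_{0\le\rho\le1}[\EG(\rho)-\rho E_0].
\]
\end{corollary}

\noindent{\it Proof.}
Restrict the test channel in $e_L$ to be independent of $u$. Then $I_Q(U;Y)\le I_Q(X;Y)$, so $U=X$ is optimal when $\Gamma=\infty$. This gives the first claim. Since $D(Q_X)+I_Q(X;Y)=D(Q_{XY}\|P_X\times Q_Y)$, which is convex in $Q_{XY}$, it also gives
\[
\Phi_\infty=\min\{D(Q_{XY}\|P_{XY}):~D(Q_{XY}\|P_X\times Q_Y)\le E_0\}=\sup_{\rho\ge0}[\EG(\rho)-\rho E_0],
\]
by (\ref{EG}) and the minimax theorem. Similarly, dropping the constraint in (\ref{Ev}) gives
\begin{equation}
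\label{EvG}
\Ev[E_0]\ge\max_{0\le\rho\le1}[\EG(\rho)-\rho E_0].
\end{equation}
As $\EG$ is concave, the two right sides agree when $E_0\ge\EG'(1)$. $\Box$\\

\noindent{\it Proof of Theorem \ref{thm1}.}
{\it Achievability.} Fix $E<\Phi_L^{\rm x}$. For each $Q_X$ with $D(Q_X)\le E_0$, choose a design and a channel $Q_{TU|X}$ such that
\begin{equation}
\label{strict}
I_Q(T,U;X)<E_0-D(Q_X)+\Gamma(Q_X),\qquad D(Q_X)+v(Q)-\rho[E_0-D(Q_X)]>E.
\end{equation}
The first inequality can be made strict by mixing $Q_{TU|X}$ slightly with a constant channel, because $\Gamma(Q_X)>0$ and $v$ is continuous.

With the number $\Gamma(Q_X)$ held fixed, both inequalities survive small changes of $Q_{TUX}$ and $E_0$. This gives an open neighborhood of each $Q_X$ on which its design and channel may be used. Take a finite subcover of $\{D(Q_X)\le E_0\}$ that includes the neighborhood of $P_X$, and give that neighborhood priority. If $E_1>E_0$ is close enough to $E_0$, the subcover also covers $\{D(Q_X)\le E_1\}$, and (\ref{strict}) holds with $E_1$ in place of $E_0$. For large $n$, it still holds after $Q_{TU|X}$ is rounded to a conditional type. Only finitely many values of $\rho$ occur, so a finite list suffices even if $L=\infty$.

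The helper message begins with the type $Q_X$ of $\bX$. If $D(Q_X)>E_1$, the key is a constant. Such a type causes no false rejects and adds at most $e^{-nE_1}$ to $\PFA$. For the other types, we apply Lemma \ref{lemma2} with $R=E_1-D(Q_X)$. Summing over the types, we get $\PFA\lexe e^{-nE_1}$, $\PFR\lexe e^{-nE}$ and $|\mathcal{W}_n|\lexe e^{n\Rw}$.

The types in the neighborhood of $P_X$ use $\lexe e^{n\Gamma_0}$ helper messages. The remaining types have vanishing total probability and use $\lexe|\calX|^n$ helper messages. Hence $I(\bX;W)\le H(W)\le nH_0+o(n)$.

{\it Converse.} Consider systems that satisfy (\ref{constraints}). Fix $Q_X$ with $D(Q_X)\le E_0$, and let $\Gamma=\min\{\Gamma(Q_X),\ln|\calX|\}$. There are types $Q_n\to Q_X$ with
\begin{equation}
\label{condleak}
I(\bX;W\mid\bX\in\calT(Q_n))\le n\Gamma+o(n).
\end{equation}
For $Q_X\ne P_X$, any approximating types will do, since the left side is at most $\min\{\ln|\mathcal{W}_n|,n\ln|\calX|\}$. For $Q_X=P_X$, note in addition that the average of the left side over the type of $\bX$ is at most $I(\bX;W)$. The types with divergence at most $n^{-1/2}$ have total probability tending to one, so one of them satisfies (\ref{condleak}).

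Conditioning on $\bX\in\calT(Q_n)$ multiplies $\PFA$ and $\PFR$ by at most $e^{nD(Q_X)+o(n)}$. Lemma \ref{lemma3}, with $R=E_0-D(Q_X)$, now bounds the FR exponent of the original systems by $D(Q_X)+F_\infty(Q_X,R,\Gamma(Q_X))$. $\Box$

\subsection*{B. Small FA Exponents}

For $L=1$ and small $E_0$, the bound $\Phi_\infty$ need not be tight, and another converse is required. For two distributions $\mu,\mu'$ on $\calX$, let
\begin{equation}
\label{Delta}
\Delta(\mu,\mu')=\frac12\min_{A,A'}\left\{D(A\|\mu\times P_{Y|X})+D(A'\|\mu'\times P_{Y|X})\right\}.
\end{equation}
Here $A$ and $A'$ are distributions on $\calX\times\calY$ with $X$--marginals $\mu$ and $\mu'$, respectively, and with a common $Y$--marginal. Define
\begin{equation}
\label{Z}
Z(\Gamma)=\sup\sum_tQ(t)\sum_{u,u'}Q(u|t)Q(u'|t)\,\Delta(Q_{X|t,u},Q_{X|t,u'}),
\end{equation}
where the supremum is over all $Q_{TUX}$ on finite alphabets with $Q_X=P_X$ and $I_Q(T,U;X)\le\Gamma$.

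\begin{theorem}
\label{thm2}
Let $\Rw,H_0\in(0,\infty]$ and $\Gamma_0=\min\{\Rw,H_0\}$. Then $E_1^*[0,\Rw,H_0]\ge Z(\Gamma_0)$. If $|\calX|=2$ or $\Gamma_0\ge H(X)$, then
\[
\lim_{E_0\downarrow0}E_1^*[E_0,\Rw,H_0]=E_1^*[0,\Rw,H_0]=Z(\Gamma_0).
\]
\end{theorem}

Again, we give some consequences before the proof.\\

\noindent{\bf Inactive limits.}
The function $\Delta$ is jointly convex, since (\ref{Delta}) minimizes a convex function under linear constraints. At a pair of point masses, it equals $d(x,x')$. Hence $\Delta(\mu,\mu')\le\sum_{x,x'}\mu(x)\mu'(x')d(x,x')$, and $U=X$ is optimal when $\Gamma\ge H(X)$. In that case, $Z(\Gamma)$ is the upper concave envelope, evaluated at $P_X$, of
\[
B(Q_X)\dfn\sum_{x,x'}Q_X(x)Q_X(x')d(x,x').
\]
This is the fixed--composition form of the zero--rate exponent of \cite{SGB}. For binary $X$, it is $2P_X(0)P_X(1)d(0,1)$.\\

\noindent{\bf Variable--rate binning can always be improved.}

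\begin{corollary}
\label{cor2}
For every source with dependent $X$ and $Y$, there is an $E'>0$ such that $E_1^*[E_0,\infty,\infty]>\Ev[E_0]$ for all $0\le E_0<E'$.
\end{corollary}

\noindent{\it Proof.}
Since $E_1^*$ is right--continuous and $\Ev$ is non--increasing, it suffices to show that $\Ev[0]<B(P_X)$. Dependence gives $B(P_X)>0$. As $\Ev[0]\le I(X;Y)$, we may assume that $B(P_X)$ is finite.

Let $Q_{XX'}$ be symmetric with marginals $P_X$, and let $Q(y|x,x')$ be proportional to $\sqrt{P(y|x)P(y|x')}$. By symmetry,
\[
\bE_Qd(X,X')=\bE_Q\ln\frac{Q(Y|X,X')}{P(Y|X)}=D(Q_{XY}\|P_{XY})+I_Q(X';Y|X).
\]
Since $I_Q(X';X,Y)\ge I_Q(X';Y)=I_Q(X;Y)$, it follows that
\begin{equation}
\label{Evupper}
\Ev[0]\le\bE_Qd(X,X')+I_Q(X;X').
\end{equation}
Now let $X'=X$ with probability $\alpha$, and let $X'$ be independent of $X$ otherwise. Bounding the mutual information by the $\chi^2$--divergence, we get $\Ev[0]\le(1-\alpha)B(P_X)+\alpha^2(|\calX|-1)$. This is smaller than $B(P_X)$ for small $\alpha>0$. $\Box$\\

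\noindent{\bf Example.}
The source used for illustration in \cite{M18} has $P_{XY}(0,0)=0.32$, $P_{XY}(0,1)=0.08$, $P_{XY}(1,0)=0.06$ and $P_{XY}(1,1)=0.54$. Here $\EG'(1)\approx0.083$ and $I(X;Y)\approx0.269$, and $\Ev$ is optimal between these values. Since $d(0,1)=\frac12\ln2$, the optimum at $E_0=0$ is $0.24\ln2\approx0.1664$. In comparison, (\ref{Evupper}) with $Q_{XX'}(0,1)=0.2$ gives $\Ev[0]\le0.1525$.

The gap can be much larger. Let $X$ be a uniform bit, observed through a binary symmetric channel (BSC) with crossover probability $p$. The optimum at $E_0=0$ is $-\frac14\ln[4p(1-p)]$, which is unbounded as $p\to0$, whereas $\Ev[0]\le\ln2$.\\

\noindent{\bf What is not determined.}
We do not determine $E_1^*$ at all intermediate values of $E_0$. For the last source, without storage or leakage limits, this problem is equivalent to finding the reliability function of the BSC. In one direction, a channel code with $M$ words yields a system with $\PFA=1/M$ and the same error probability: take a uniform key and publish the modulo--2 sum of its codeword and $\bX$ \cite{JW}. In the other direction, the pairs $(s,w)$ with conditional FR probability at most $2\PFR$ carry at least half of the probability. Some $w$ therefore has at least $1/(2\PFA)$ such keys, and the best $\bx$ for each key gives a channel code with error probability at most $2\PFR$.

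We also do not know whether equality holds in Theorem \ref{thm2} when $|\calX|>2$ and $\Gamma_0<H(X)$.\\

The proof of Theorem \ref{thm2} rests on the following properties of (\ref{Delta}).

\begin{lemma}
\label{lemma4}
Suppose that $d(x,x')<\infty$ for all $x,x'$.

(a) The minimizer $(A,A')$ in (\ref{Delta}) is unique. The function $\gamma(\mu,\mu')\dfn D(A\|\mu\times P_{Y|X})$ is continuous, and $\gamma(\mu,\mu')+\gamma(\mu',\mu)=2\Delta(\mu,\mu')$.

(b) Let $\calX=\{0,1\}$, and let $\xi$ be uniform on $[0,1]$. Let $X$ and $X'$ be the indicators of $\{\xi\le\mu(1)\}$ and $\{\xi\le\mu'(1)\}$. There is a channel from $(X,X')$ to $Y$ under which $(X,Y)\sim A$ and $(X',Y)\sim A'$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lemma4}.}
(a) For given $\mu$ and $\mu'$, the expression in braces in (\ref{Delta}) is a constant plus
\begin{equation}
\label{objective}
\sum_{x,y}\left[A\ln A+A'\ln A'-(A+A')\ln P(y|x)\right],
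\end{equation}
which is strictly convex. The minimizer is therefore unique, and exchanging $\mu$ and $\mu'$ exchanges $A$ and $A'$.

The function $\Delta$ is lower semicontinuous by compactness. It is finite and convex on a polytope, and hence also upper semicontinuous there \cite[Theorem 10.2]{Rock}. Thus, along a convergent sequence of pairs $(\mu,\mu')$, every limit point of the minimizers is the minimizer for the limiting pair. It follows that $A$ and $\gamma$ are continuous.

(b) Assume that $\mu(1)\ge\mu'(1)$. We claim that $A(1,y)\ge A'(1,y)$ for all $y$. Otherwise, there are $y$ and $y'$ with $A(1,y)<A'(1,y)$ and $A(1,y')>A'(1,y')$. The $Y$--marginals agree, so also $A(0,y)>A'(0,y)$ and $A(0,y')<A'(0,y')$. At each of these four entries, move $A$ and $A'$ toward each other by the same small amount. This preserves all the marginals and the sum $A+A'$, and it strictly decreases (\ref{objective}), a contradiction.

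Now give the values $(1,1,y)$, $(1,0,y)$ and $(0,0,y)$ of $(X,X',Y)$ the probabilities $A'(1,y)$, $A(1,y)-A'(1,y)$ and $A(0,y)$, respectively. All three pairwise marginals are as required. $\Box$\\

\noindent{\it Proof of Theorem \ref{thm2}.}
{\it Achievability.} Introduce multipliers $f(y)$ for the equality of the $Y$--marginals in (\ref{Delta}). The minimax theorem gives
\begin{equation}
\label{dual}
2\Delta(\mu,\mu')=\sup_f\Big\{-\sum_x\mu(x)\ln\sum_yP(y|x)e^{f(y)}-\sum_x\mu'(x)\ln\sum_yP(y|x)e^{-f(y)}\Big\}.
\end{equation}
By Theorem \ref{thm1}, $E_1^*[0,\Rw,H_0]\ge F_{\rm x}(P_X,0,\Gamma_0)$. For any $Q_{TUX}$ allowed in (\ref{Z}),
\[
\lim_{\rho\to\infty}G_{\rm x}=-\sum_{t,u,u'}Q(t)Q(u|t)Q(u'|t)\sum_xQ(x|t,u)\ln b(t,u,u',x).
\]
Combine the terms $(u,u')$ and $(u',u)$, and optimize $f$ separately for each $t$ and each unordered pair. By (\ref{dual}), the supremum is the sum in (\ref{Z}).

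{\it Converse.} Put $\Gamma=\min\{\Gamma_0,H(X)\}$, so that $Z(\Gamma)=Z(\Gamma_0)$. If some $d(x,x')$ is infinite, then $Z(\Gamma)=\infty$: take a bit $T$ that is independent of $X$ and rarely equals one, with $U=X$ if $T=1$ and $U$ constant otherwise. We may therefore assume that Lemma \ref{lemma4} applies. Consider systems with $L=1$ that satisfy (\ref{constraints}) with $E_0=0$.

{\it Step 1: many keys with a common helper message.} Condition on $\bX\in\calT(Q_n)$, where $Q_n\to P_X$ is chosen as in (\ref{condleak}). The conditional leakage is also at most $\ln|\calT(Q_n)|\le nH(X)+o(n)$. Merge keys as in (\ref{merged}), with $R_1=\delta$ small. Then
\[
\sum_cP(c)D(P_{\bX|c}\|P_X^n)=I(\bX;C)-\ln P_X^n(\calT(Q_n))\le n(\Gamma+\delta)+o(n).
\]
Call $c=(s,w)$ good if $D(P_{\bX|c}\|P_X^n)\le n(\Gamma+2\delta)$ and its conditional FR probability is at most $n$ times the average. By Markov's inequality, the good pairs have probability bounded away from zero. This probability is at most $2e^{-n\delta}$ times the largest number of good keys that share one $w$.

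Hence, for every fixed $m$ and all large $n$, there are distributions $P_1,\ldots,P_m$ on $\calT(Q_n)$ and disjoint sets $B_1,\ldots,B_m\subseteq\calY^n$ with
\begin{equation}
\label{cells}
D(P_j\|P_X^n)\le n(\Gamma+2\delta),\qquad\beta_j\dfn\sum_{\bx}P_j(\bx)P(B_j^c|\bx)\lexe\PFR,
\end{equation}
where $\PFR$ refers to the original system. If $\Gamma=H(X)$, replace each $P_j$ by the point mass at a vector in its support that minimizes $P(B_j^c|\bx)$. This preserves (\ref{cells}), because $Q_n\to P_X$. From now on, either $\calX=\{0,1\}$ or all the $P_j$ are point masses.

{\it Step 2: one coupling of all the keys.} We generate $\bX^j\sim P_j$, $j=1,\ldots,m$, sequentially. Let $\mu_i^j$ be the conditional distribution of $X_i^j$ given $X_1^j,\ldots,X_{i-1}^j$ under $P_j$. In the binary case, let $X_i^j$ be the indicator of $\{\xi_i\le\mu_i^j(1)\}$, where $\xi_1,\ldots,\xi_n$ are independent uniform variables that are common to all $j$. In the case of point masses, nothing is random. Put
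\[
\gamma_{jk}=\frac1n\sum_{i=1}^n\gamma(\mu_i^j,\mu_i^k).
\]

Fix a small $\epsilon>0$, and call $j$ {\it regular} if
\[
\frac1n\sum_iD(\mu_i^j\|P_X)\le\Gamma+3\delta\qquad\mbox{and}\qquad\Big\|\frac1n\sum_i\mu_i^j-P_X\Big\|_1\le\epsilon.
\]
By the chain rule and (\ref{cells}), the first average has mean at most $\Gamma+2\delta$. The second condition holds with probability tending to one, because $\frac1n\sum_i\mu_i^j-Q_n$ is an average of bounded martingale differences. So, for large $n$, each $j$ is regular with probability at least $p_0\dfn\delta/[2(\Gamma+3\delta)]$. Consequently, with probability at least $p_0/2$, there are at least $mp_0/2$ regular indices.

Let $\lambda=\Gamma/(\Gamma+4\delta)$. For every realization and every non--empty set $J$ of regular indices, we claim that
\begin{equation}
\label{plotkin}
\frac1{|J|^2}\sum_{j,k\in J}\gamma_{jk}\le\frac{Z(\Gamma)}\lambda.
\end{equation}
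To see this, construct $Q_{TUX}$ as follows. With probability $\lambda$, let $T$ be uniform on $\{1,\ldots,n\}$, let $U$ be independently uniform on $J$, and draw $X$ from $\mu_T^U$. Otherwise, let $T=U=0$ and draw $X$ from the $\mu_0$ that makes $Q_X=P_X$. If $\epsilon$ is small enough for the given $\delta$, then $\mu_0$ is a distribution close to $P_X$, and
\[
I_Q(T,U;X)\le\lambda(\Gamma+3\delta)+(1-\lambda)D(\mu_0\|P_X)\le\Gamma.
\]
By Lemma \ref{lemma4}(a), the sum in (\ref{Z}) is $\lambda$ times the left side of (\ref{plotkin}). This proves the claim.

{\it Step 3: a pair that is close in both directions.} Let $K=Z(\Gamma)/\lambda+3\epsilon$. Partition the simplex into cells with representatives $\nu_1,\ldots,\nu_N$, so that $|\gamma(\mu,\mu')-\gamma(\mu,\nu_a)|\le\epsilon$ whenever $\mu'$ is in cell $a$. Choose an integer $r$ with $2\sqrt{N/r}\,\max\gamma\le\epsilon$, and then $m$ with $mp_0/2\ge2^{2^r}$. None of these constants depends on $n$. We show that any $2^{2^r}$ regular indices include a pair $j\ne k$ with
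\begin{equation}
\label{pair}
\max\{\gamma_{jk},\gamma_{kj}\}\le K.
\end{equation}

Suppose not, and orient each pair from $j$ to $k$ so that $\gamma_{jk}>K$. A tournament on $2^\ell$ vertices contains a transitive one on $\ell$ vertices. So there are $2^r$ regular indices, which we rename $1,\ldots,2^r$, with $\gamma_{jk}>K$ for all $j<k$.

Define vectors with coordinates $(i,a)$ as follows. Let $\phi_j(i,a)=\gamma(\mu_i^j,\nu_a)/\sqrt n$. Let $\psi_k(i,a)=1/\sqrt n$ if $\mu_i^k$ is in cell $a$, and $\psi_k(i,a)=0$ otherwise. Then
\[
\|\psi_k\|=1,\qquad\|\phi_j\|\le\sqrt N\max\gamma,\qquad|\gamma_{jk}-\langle\phi_j,\psi_k\rangle|\le\epsilon.
\]
Write $\phi_J$ and $\psi_J$ for averages over a block $J$ of indices, and halve $\{1,\ldots,2^r\}$ repeatedly into consecutive blocks. At each level, the mean of $\|\psi_J\|^2$ over the blocks lies in $[0,1]$. A halving increases this mean by the mean of $\|\psi_J-\psi_{J'}\|^2/4$ over the pairs of halves $(J,J')$. There are $r$ halvings, so some pair of halves, with $J$ before $J'$, has $\|\psi_J-\psi_{J'}\|\le2/\sqrt r$. Therefore,
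\[
K<\frac1{|J|^2}\sum_{j\in J,\,k\in J'}\gamma_{jk}\le\langle\phi_J,\psi_{J'}\rangle+\epsilon\le\langle\phi_J,\psi_J\rangle+2\epsilon\le\frac1{|J|^2}\sum_{j,k\in J}\gamma_{jk}+3\epsilon.
\]
This contradicts (\ref{plotkin}). It follows that for each large $n$, some fixed pair $j\ne k$ satisfies (\ref{pair}) with probability at least $p_0/(2m^2)$.

{\it Step 4: change of measure.} For this pair, let $(A_i,A_i')$ be the minimizer for $(\mu_i^j,\mu_i^k)$. Using fresh randomness, generate $Y_i$ so that, given the entire past, $(X_i^j,Y_i)\sim A_i$ and $(X_i^k,Y_i)\sim A_i'$. In the binary case, this is possible by Lemma \ref{lemma4}(b). For point masses, draw $Y_i$ from the common $Y$--marginal. Define
\[
\Lambda_j=\prod_{i=1}^n\frac{P(Y_i|X_i^j)}{A_i(Y_i|X_i^j)},\qquad\Lambda_k=\prod_{i=1}^n\frac{P(Y_i|X_i^k)}{A_i'(Y_i|X_i^k)}.
\]
Given the past, every non--negative function $g$ satisfies
\[
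\bE\left[\frac{P(Y_i|X_i^j)}{A_i(Y_i|X_i^j)}\,g(X_i^j,Y_i)\,\Big|\,\mbox{past}\right]\le\sum_{x,y}\mu_i^j(x)P(y|x)g(x,y),
\]
and $\mu_i^j$ depends only on $X_1^j,\ldots,X_{i-1}^j$. Applying this for $i=n,n-1,\ldots,1$ gives $\bE[\Lambda_j1\{\bY\notin B_j\}]\le\beta_j$, and likewise for $k$. Since $B_j$ and $B_k$ are disjoint,
\[
\beta_j+\beta_k\ge\bE\min\{\Lambda_j,\Lambda_k\}.
\]

Now, $\ln\Lambda_j+n\gamma_{jk}$ and $\ln\Lambda_k+n\gamma_{kj}$ are sums of $n$ martingale differences, whose second moments are bounded by a constant that depends only on $P_{Y|X}$. By Chebyshev's inequality, both sums exceed $-n\epsilon$ with probability $1-O(1/n)$. Together with (\ref{pair}), this yields
\[
\beta_j+\beta_k\ge\frac{p_0}{4m^2}\,e^{-n(K+\epsilon)}
\]
for large $n$. By (\ref{cells}), the FR exponent is at most $Z(\Gamma)/\lambda+4\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ completes the proof. $\Box$

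\section*{VI. Privacy Leakage}

The codes of \cite[Section VI]{M18} meet a leakage limit when $H_0\ge H(X)-E_0$. Theorems \ref{thm1} and \ref{thm2} apply to every $H_0>0$. We conclude with two cases in which Theorem \ref{thm1} is tight for the ordinary decoder, with $E_0>0$ and an active limit.

The first case is a strip next to the largest feasible FA exponent. Let $C(r)$ be the maximum of $I(U;Y)$ over Markov chains $U-X-Y$ with $(X,Y)\sim P_{XY}$ and $I(U;X)\le r$. Let $\sigma=\sum_y\min_xP(y|x)$.

\begin{corollary}
\label{cor3}
Suppose that $\sigma>0$ and $E_0>0$, and put $\kappa=\min\{2\sigma^2E_0^2,E_0/2\}$. If $\Phi_1<\kappa$, then $E_1^*=\Phi_1$. In particular, this holds if $C(E_0+\Gamma_0)<E_0+\kappa$.
\end{corollary}

\noindent{\it Proof.}
Take any $Q_X$ for which the objective of (\ref{Phi}), with $L=1$, is below $\kappa$, and put $R=E_0-D(Q_X)$. For an admissible $Q_{UX}$, let $V=Q_{Y|UX}$ attain $e_1(Q_{UX},R)$. Suppose that $I_Q(U;Y)>R$.

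Let $\nu(y)=\min_xP(y|x)/\sigma$, and replace $V$ by $(1-\alpha)V+\alpha\nu$. By convexity, the mutual information drops by at least $\alpha I_Q(U;Y)$. The right derivative of the divergence at $\alpha=0$ is
\[
\sum_{u,x,y}Q(u,x)\nu(y)\ln\frac{V(y|u,x)}{P(y|x)}-D_Q\le\frac1\sigma\sum_{u,x,y}Q(u,x)[V(y|u,x)-P(y|x)]_+\le\frac1\sigma\sqrt{\frac{D_Q}2},
\]
by $\ln z\le z-1$ and Pinsker's inequality. The minimality of $V$ thus forces $D_Q>2\sigma^2R^2$. But then
\[
\kappa>D(Q_X)+D_Q>\min_{0\le z\le E_0}\{z+2\sigma^2(E_0-z)^2\}\ge\kappa,
\]
a contradiction. Hence $e_1=e_\infty$ for all admissible $Q_{UX}$, so $F_1=F_\infty$ at every such $Q_X$, and $\Phi_1=\Phi_\infty$. Finally, the choices $Q_X=P_X$ and $V=P_{Y|X}$ give $\Phi_1\le[C(E_0+\Gamma_0)-E_0]_+$. $\Box$\\

For the binary symmetric source, a much wider region is available. Let $X$ be uniform on $\{-1,1\}$, and let $P(y|x)=(1+\theta xy)/2$ for $y\in\{-1,1\}$, where $0<\theta<1$. Let $\mu_z$ be the distribution on $\{-1,1\}$ with mean $z$, and define
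\begin{align*}
\varphi(z)&=D(\mu_z\|\mu_0)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},\\
g_\rho(z)&=\sup_{|a|<1}\Big\{-\sum_x\mu_z(x)\ln\sum_yP(y|x)(1+ay)^{-\rho}\Big\}.
\end{align*}
Let $\bar g_\rho(r)$ be the supremum of $\bE g_\rho(\zeta)$ over finitely valued random variables $\zeta\in[0,1]$ with $\bE\varphi(\zeta)\le r$.

\begin{corollary}
\label{cor4}
For this source, let $\eta=\theta^2/(2-\theta^2)^2$. If $0<H_0<\infty$ and $E_0\ge\eta H_0/(1-\eta)$, then
\[
E_1^*[E_0,\infty,H_0]=\sup_{0\le\rho\le1}\{\bar g_\rho(E_0+H_0)-\rho E_0\}.
\]
\end{corollary}

\noindent{\it Proof.}
As in Lemma \ref{lemma1}(a),
\begin{equation}
\label{gprimal}
g_\rho(z)=\min_V\{D(\mu_z\times V\|\mu_z\times P_{Y|X})+\rho\,\varphi(\bE_{\mu_z\times V}Y)\}.
\end{equation}
Let $Q_X=P_X$ and $z_u=\bE[X|U=u]$. Then $I_Q(U;X)=\bE\varphi(z_U)$ and $I_Q(U;Y)\le\bE\varphi(\bE[Y|U])$, so $\sup_qG\le\bE g_\rho(z_U)$. Both $\varphi$ and $g_\rho$ are even. Equality holds if $z_U$ is $\zeta$ times an independent uniform sign, as is seen by taking $q(u,y)=1+a_uy$ with $a_u$ odd in that sign. Hence
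\[
F_L(P_X,E_0,H_0)=\sup_{0\le\rho\le L}\{\bar g_\rho(E_0+H_0)-\rho E_0\}.
\]
By symmetry and convexity, the minimum in (\ref{EG}) is attained with $Q_X=P_X$. So the right side of (\ref{EvG}) equals $F_1(P_X,E_0,\infty)$. The terms with $Q_X\ne P_X$ in (\ref{Phi}) are at least this large, and therefore $\Phi_1=F_1(P_X,E_0,H_0)$. Since $\Phi_\infty\le F_\infty(P_X,E_0,H_0)$, it remains to show that $\rho>1$ does not help.

For $\rho=1$, the minimizer in (\ref{gprimal}) has $V(y|x)$ proportional to $P(y|x)/(1+ay)$, where $a=\bE Y$. Thus $\bE[Y|X=x]=(\theta x-a)/(1-a\theta x)$, and averaging over $\mu_z$ gives
\[
a(2-\theta^2-a^2\theta^2)=\theta z(1-a^2).
\]
Since $2-\theta^2-a^2\theta^2\ge(2-\theta^2)(1-a^2)$, we have $a^2\le\eta z^2$. The power series of $\varphi$ then gives $\varphi(a)\le\eta\varphi(z)$. Using the same $V$ for $\rho>1$, we get $g_\rho(z)\le g_1(z)+(\rho-1)\eta\varphi(z)$. With $r=E_0+H_0$, it follows that
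\[
\bar g_\rho(r)-\rho E_0\le\bar g_1(r)-E_0+(\rho-1)(\eta r-E_0),
\]
and the last term is non--positive by assumption. $\Box$\\

For instance, a crossover probability of $0.1$ gives $\eta/(1-\eta)=100/189$. With a leakage limit of $H_0=0.1$ nats, Corollary \ref{cor4} gives the optimal trade--off for all $E_0\ge0.053$, and it remains positive up to $E_0\approx0.16$. Theorem \ref{thm2} gives its limit at $E_0=0$. The condition $H_0\ge H(X)-E_0$ fails throughout this range.

\end{document}
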